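\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Se}{\Sigma_\epsilon}
\newcommand{\tl}{\tilde\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The Sharp Threshold for Recovering Group Structure in Large-dimensional Robust Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far apart the loading vectors of an elliptical approximate factor model must be for their latent groups to be recovered exactly. With $N$ units and $T$ periods, the minimax threshold is
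\[
\zeta^*=2\max\Big\{\sqrt{2\log N/T},\ \kappa/\sqrt{vN}\Big\},
\]
where $v$ is the strength of the factors and $\kappa$ is an explicit function of the bounds on the idiosyncratic spectrum. Above $(1+\varepsilon)\zeta^*$, a polynomial-time procedure finds the groups and their number with probability tending to one. It needs no moment condition and no knowledge of $v$ or $\kappa$, and the groups may be unbalanced and diverging in number. Below $(1-\varepsilon)\zeta^*$, no procedure is consistent, even for Gaussian data. The earlier guarantee for this model required a separation much larger than $\max\{\sqrt{N/T},N^{-1/2}\}$, as well as second moments and balanced groups when the number of groups is unknown. For finitely many balanced groups, we also improve the squared error of the grouped loadings from $T^{-1}+N^{-2}$ to $(NT)^{-1}+N^{-2}$, which is the minimax rate for the loading space.

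\medskip\noindent\textbf{Keywords:} Elliptical factor model, Exact recovery, Latent groups, Minimax threshold.
\end{abstract}

\section{Introduction}

Approximate factor models describe a large panel by a few common factors and an idiosyncratic part whose covariance matrix has bounded spectrum \citep{CR83}. They are usually fitted by principal component analysis (PCA), whose theory rests on moments of order four or higher \citep{BN02,Bai03}.

Economic and financial panels often have heavier tails than this theory allows. The elliptical factor model accommodates such data, because signs and ranks of elliptical vectors retain the eigenvectors of the scatter matrix \citep{Marden99}. \citet{FLW18} used this fact for covariance estimation, and \citet{HKYZ22} built on it a robust two-step (RTS) estimator of loadings and factors. \citet{DZ24} observed that the radial variable can be estimated from the part of each observation that is orthogonal to the loading space, and then divided out.

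A second line of work reduces the number of parameters by letting units share loadings. The groups are given in \citet{TT10}. They are latent in \citet{TW23}, who estimate them by agglomerative hierarchical clustering (AHC) and an information criterion; \citet{HLPW24} refine that approach with a penalized initial estimator. The work closest to ours is \citet{HMWW24}, which treats the elliptical model with RTS as the initial estimator. Let $\zeta$ be the smallest distance between the loadings of two groups. Their Theorem 3.1 gives exact recovery, for a known number of groups, if
\begin{equation}\label{old}
\max\{\sqrt{N/T},\,N^{-1/2}\}=o(\zeta).
\end{equation}
Since loadings are bounded, this forces $N=o(T)$. To estimate the number of groups they further assume finite second moments, finitely many groups of size proportional to $N$, and $N^{-1/4}=o(\zeta)$. More recently, \citet{CHJX26} proved exact recovery in matrix factor models with exponential-type tails and given numbers of groups. Their condition comes from a spectral-norm bound, and for vector data it again involves $\sqrt{N/T}$.

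The entrywise eigenvector bounds of \citet{FLW18} and \citet{DZ24} already indicate that $\sqrt{N/T}$ can be lowered to the order $\sqrt{\log N/T}$. These bounds have unspecified constants and do not say what is impossible. Minimax separation rates for clustering variables with diagonal noise were found by \citet{BGLRV20}, and exact cutoffs are known for isotropic Gaussian mixtures \citep{CY21,Ndaoud22}. None of these results gives the threshold when the noise is heavy-tailed and has an unknown cross-sectional correlation.

This paper finds that threshold, including its constant. There are three contributions. Firstly, we bound the largest loading error by $(1+o_p(1))\zeta^*/2$, with $\zeta^*$ as in the abstract. Sampling noise and the bias due to correlated errors enter through their maximum, rather than their sum. Secondly, we give a clustering rule that recovers the groups and their number above $\zeta^*$, and we prove that no method can do so below $\zeta^*$. The first branch of $\zeta^*$ agrees with the Gaussian mixture cutoff, so heavy tails cost nothing. The second branch is a limit of identification that no amount of data can overcome. For groups at a fixed distance $\zeta$, the required number of periods falls from $T\gg N$ to $T\sim8\log N/\zeta^2$. Finally, we show that pooling a group divides the squared loading error by the size of the group, again without moments.

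Section~\ref{s2} presents the model and the procedure, and Section~\ref{s3} states the results. Section~\ref{s4} discusses their limits. The paper is theoretical and contains no numerical study. Auxiliary lemmas and all proofs are in Appendices~\ref{appA}--\ref{appC}.

We close with some notation. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, $P_\Lambda$ for the projection onto the column space of $\Lambda$, and $e_i$ for a standard basis vector. For an integer $1\le s\le N$, put
\begin{equation}\label{rates}
\delta=\min\{\sqrt N,\sqrt T\},\qquad \eta=\frac{(\log T)^{3/2}}{\delta},\qquad r=\sqrt{\frac{2\log N}{T}},\qquad r_s=\sqrt{\frac{2\log(N/s)}{T}}.
\end{equation}
Limits are taken along an arbitrary sequence of models that satisfy the assumptions with the same constants. The conclusions are therefore uniform over such models.

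\section{Models and Methodology}\label{s2}

\subsection{Model Setup}

We observe
\begin{equation}\label{model}
y_t=\Lambda f_t+\epsilon_t\in\mathbb R^N,\qquad t=1,\dots,T,
\end{equation}
where $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$ is $N\times m$ and $m$ is fixed. There are an unknown partition $\G=\{\G_1,\dots,\G_{K_0}\}$ of $\{1,\dots,N\}$ and distinct vectors $\theta_1,\dots,\theta_{K_0}$ such that $\lambda_i=\theta_k$ for $i\in\G_k$. Put
\[
n_k=|\G_k|,\qquad \zeta=\min_{k\ne l}\|\theta_k-\theta_l\|,
\]
with $\zeta=\infty$ if $K_0=1$. All of these quantities may vary with $N$ and $T$.

The initial estimator has two steps. Let $\hat P$ be the projection onto the leading $m$ eigenvectors of the spatial sign matrix $\hat V$, and rescale each observation by the length of its residual:
\begin{equation}\label{Shat}
\hat V=\frac1T\sum_{t=1}^T\frac{y_ty_t^\top}{\|y_t\|^2},\qquad
\hat S=\frac NT\sum_{t=1}^T\frac{y_ty_t^\top}{\|(I-\hat P)y_t\|^2}.
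\end{equation}
This is the idiosyncratic-projected self-normalization of \citet{DZ24}, with a spatial sign pilot in place of their Kendall's tau pilot. Let the diagonal matrix $\tilde D$ hold the leading $m$ eigenvalues of $\hat S$, and let $\tilde U$ hold corresponding orthonormal eigenvectors. Define
\begin{equation}\label{init}
\tilde\Lambda=(\tl_1,\dots,\tl_N)^\top=\tilde U\tilde D^{1/2},\qquad
\hat\sigma^2=\max_{i\le N}\big(\hat S_{ii}-\|\tl_i\|^2\big).
\end{equation}
If $m$ is unknown, it can be replaced by $\hat m=|\{j:\mu_j(\hat V)\ge\delta^{-1/2}\}|$, which is consistent by Lemma~\ref{Lw}.

\subsection{A clustering algorithm}

Just above the threshold, two members of one group can be much farther apart than two members of different groups. We therefore locate the dense core of each group first, and classify the units afterwards. The algorithm takes a lower bound $s$ on the group sizes, a bandwidth $h$ and a radius $\rho$. Its greedy step resembles the covering algorithm of \citet{CKMN01} for the $k$-center problem with outliers.

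\begin{center}
\begin{tabular}{p{0.94\linewidth}}
\toprule
\textbf{The peeling algorithm} for points $p_1,\dots,p_N\in\mathbb R^m$\\
\midrule
\textbf{STEP 1.} Declare all units active.\\
\textbf{STEP 2.} The \emph{count} of an active unit $i$ is the number of active $j$, including $i$, with $\|p_j-p_i\|\le2h$. If no active unit has a count above $s/2$, go to Step 4.\\
\textbf{STEP 3.} Record an active unit $i^*$ of largest count as a \emph{seed}. Deactivate every $j$ with $\|p_j-p_{i^*}\|\le\rho+4h$, and return to Step 2.\\
\textbf{STEP 4.} Assign each of the $N$ units to its nearest seed. If there is no seed, return a single group. Ties are broken arbitrarily.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Estimation Procedure}

We run the peeling algorithm on $p_i=\tl_i$ with $\rho=\hat\sigma r_s$. Write $\hat\G$ for the resulting partition and $\hat K$ for its number of groups. The bandwidth must dominate
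\begin{equation}\label{bs}
b_s=T^{-1/2}+(\eta+s^{-1/2})\,r+(sN)^{-1/2},
\end{equation}
and our default choice is
\begin{equation}\label{hdef}
h=\{b_s\,(r+N^{-1/2})\}^{1/2}.
\end{equation}
The choice $s=\lceil N/\log N\rceil$ covers all groups of size proportional to $N$, whatever the proportions are. The choice $s=\lceil\log N\rceil$ covers much smaller groups.

The final estimator $\hat\Lambda$ replaces each $\tl_i$ by its average over the estimated group of $i$. Its oracle version $\hat\Lambda^*$ uses the true groups, and has rows $\hat\theta_k^*=n_k^{-1}\sum_{i\in\G_k}\tl_i$.

\section{Asymptotic theory}\label{s3}

Fix constants $v>0$, $\bar\lambda>0$ and $0<c_2<1<c_1$.

\begin{assumption}\label{a1}
$f_t=\xi_tg_{1t}$ and $\epsilon_t=\xi_t\Se^{1/2}g_{2t}$, where the vectors $g_t=(g_{1t}^\top,g_{2t}^\top)^\top$ are i.i.d.\ $\mathcal N(0,I_{m+N})$, and $\xi_1,\dots,\xi_T$ are arbitrary, almost surely nonzero random variables.
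\end{assumption}

\begin{assumption}\label{a2}
$\max_i\|\lambda_i\|\le\bar\lambda$ and $\mu_m(\Lambda^\top\Lambda)\ge vN$.
\end{assumption}

\begin{assumption}\label{a3}
The eigenvalues of $\Se=(\sigma_{ij})$ lie in $[c_2,c_1]$, and $\max_i\sigma_{ii}=1$.
\end{assumption}

\begin{assumption}\label{a4}
$N,T\to\infty$, $\log N=O(T)$ and $(\log T)^3=o(N)$.
\end{assumption}

The elliptical model of \citet{HMWW24} is the case of Assumption~\ref{a1} in which $\xi_t$ is an independent positive radius divided by $\|g_t\|$. Here the $\xi_t$ need no moments, and they may depend on each other and on the $g_t$. Assumptions~\ref{a2} and~\ref{a3} are those of the same paper, with its normalization of $\Se$. We do not need $\Lambda^\top\Lambda/N$ to converge or to have distinct eigenvalues. Assumption~\ref{a4} gives $r=O(1)$ and $\eta\to0$; Remark~\ref{rgrowth} explains why it is no real restriction.

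The threshold is
\begin{equation}\label{zstar}
\zeta^*=2\max\Big\{\sqrt{\frac{2\log N}{T}},\ \frac{\kappa}{\sqrt{vN}}\Big\},\qquad
\kappa^2=\max_{c_2\le\sigma\le1}(c_1-\sigma)(\sigma-c_2).
\end{equation}
In particular, $\kappa=(c_1-c_2)/2$ when $c_1+c_2\le2$. To describe a given model more precisely, let
\begin{equation}\label{psi}
B=(\beta_1,\dots,\beta_N)^\top=\Se\Lambda(\Lambda^\top\Lambda)^{-1},\qquad
\beta_*=\max_i\|\beta_i\|,\qquad \psi=\min\{r+\beta_*,\ \zeta^*/2\}.
\end{equation}
The vector $\beta_i$ is the leading bias of the $i$-th estimated loading. Note that $r\le\psi\le\zeta^*/2$.

\begin{proposition}\label{p1}
Under Assumptions~\ref{a1}--\ref{a4}, there are a deterministic $\tau\in[c_2/2,1]$ and a random matrix $H$ with $\|H^\top H-I_m\|=O_p(\eta)$ such that
\[
\max_{i\le N}\|\sqrt\tau\,\tl_i-H^\top\lambda_i\|\le(1+o_p(1))\,\psi .
\]
\end{proposition}

\begin{remark}\rm
The common scale $\tau$ is irrelevant to clustering. Proposition 2 of \citet{HMWW24} gives the order $\sqrt{N/T}+N^{-1/2}$. Theorem 1 of \citet{DZ24}, put on the scale of the loadings, gives $\sqrt{\log N/T}+\sqrt{\log N/N}$. The maximum in \eqref{zstar} appears because only a few units can have a bias of order $N^{-1/2}$, and the sampling error of these few units is $o_p(r)$.
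\end{remark}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $K_0$ is known and $\zeta\ge(4+\varepsilon)\psi$. Then complete-linkage AHC, applied to the distances $\|\tl_i-\tl_j\|$ and stopped at $K_0$ groups, returns $\G$ with probability tending to one.
\item[(b)] Suppose that $\min_kn_k\ge s$, $\log(N/s)=o(T)$, $h/b_s\to\infty$ and $\zeta\ge(2+\varepsilon)\psi+8h$. Then
\[
\PP(\hat K=K_0,\ \hat\G=\G)\to1 .
\]
\end{enumerate}
\end{theorem}

The separation used in \citet{HMWW24} has the same order as our $\zeta$. Part (a) thus replaces \eqref{old} by $\zeta\ge(2+\varepsilon)\zeta^*$, for groups of any size. Part (b) needs neither $K_0$ nor an upper bound on it. When $s\to\infty$ it also removes the factor $2$, and our main result shows that nothing more can be removed.

Let $\mathcal M(\zeta_0,s)$ be the class of models that satisfy Assumptions~\ref{a1}--\ref{a3} and have $\zeta\ge\zeta_0$ and $\min_kn_k\ge s$.

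\begin{theorem}[Sharp threshold]\label{t2}
Let Assumption~\ref{a4} hold and fix $\varepsilon\in(0,1)$. Let $s\to\infty$ with $s\le N/(4m)$ and $\log(N/s)=o(T)$.
\begin{enumerate}
\item[(a)] With the bandwidth \eqref{hdef},
\[
\inf_{\mathcal M((1+\varepsilon)\zeta^*,\,s)}\PP(\hat K=K_0,\ \hat\G=\G)\to1 .
\]
\item[(b)] If $\bar\lambda>2\sqrt{mv}$ and $\bar\lambda\ge2\zeta^*$, then
\[
\limsup\ \sup_{\check\G}\ \inf_{\mathcal M((1-\varepsilon)\zeta^*,\,s)}\PP(\check\G=\G)\le\frac12,
\]
where the supremum is over all estimators. This remains true if the data are Gaussian and $K_0=m+1$ is known. When $r\ge\kappa/\sqrt{vN}$, the limit is $0$.
\end{enumerate}
\end{theorem}

The two conditions on $\bar\lambda$ only leave room for admissible loadings at the critical distance. The condition $\log(N/s)=o(T)$ holds for every $s$ when $\log N=o(T)$, and it always holds for $s=\lceil N/\log N\rceil$.

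The branches of $\zeta^*$ meet at $T=2vN\log N/\kappa^2$. For shorter panels the threshold reads $T\zeta^2=8\log N$. This is the low-dimensional cutoff of \citet{CY21} and \citet{Ndaoud22}, now attained with heavy tails, correlated errors and unknown $K_0$. For longer panels, the proof constructs two models with different partitions and exactly the same law. Hence the term $N^{-1/2}$ in \eqref{old} is intrinsic to Assumption~\ref{a3}, whereas $\sqrt{N/T}$ is not.

\begin{remark}\label{rgrowth}\rm
The condition $(\log T)^3=o(N)$ can be dropped from Theorem~\ref{t2}. If $T>N^2$, use only the first $N^2$ observations, which leaves $\zeta^*$ unchanged for large $N$. The condition $\log N=O(T)$ is necessary. Without it, Case 1 in the proof of Theorem~\ref{t2}(b) rules out recovery even at the fixed separation $\bar\lambda/2$.
\end{remark}

\begin{remark}\rm
Theorem~\ref{t1} gives more when the errors are less dependent. Suppose that $\max_i\sum_j|\sigma_{ij}|=O(1)$, so that $\beta_*=O(N^{-1})$. Let $T=o(N^2)$, $\min_kn_k\ge s=\lceil N/\log N\rceil$ and $h=(b_sr)^{1/2}$. Then $\beta_*$ and $h$ are $o(r)$, and $\zeta\ge(1+\varepsilon)\sqrt{8\log N/T}$ suffices. This is also sharp, because the lower bound for that branch uses $\Se=I$.
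\end{remark}

We turn to the accuracy of the loadings after clustering.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $\tau$ and $H$ as in Proposition~\ref{p1}.
\begin{enumerate}
\item[(a)] For each $k$,
\[
\|\sqrt\tau\,\hat\theta_k^*-H^\top\theta_k\|^2=O_p\Big(\frac1{n_kT}+\frac1{n_kN}\Big),\qquad
\|P_{\hat\Lambda^*}-P_\Lambda\|_F^2=O_p\Big(\frac{K_0}{NT}+\frac1{N^2}\Big).
\]
Under the conditions of Theorem~\ref{t1}(b), $\PP(\hat\Lambda=\hat\Lambda^*)\to1$.
\item[(b)] If $\bar\lambda>2\sqrt{mv}$, there is $c>0$ such that, for large $N$, every estimator $\check P$ satisfies
\[
\sup_{\mathcal M(\bar\lambda/4,\,N/(4m))}\PP\Big(\|\check P-P_\Lambda\|_F^2\ge c\Big\{\frac1{NT}+\frac1{N^2}\Big\}\Big)\ge\frac14 .
\]
This remains true if $K_0=m+1$ and the partition is known.
\end{enumerate}
\end{theorem}

Theorem 3.2 of \citet{HMWW24} gives the squared error $T^{-1}+(n_kN)^{-1}$ for balanced groups with finite second moments. Part (a) divides the first term by $n_k$ and needs neither condition. \citet{CHJX26} obtain a comparable gain from pooling, up to logarithms, under exponential-type tails. By part (b), our rate for the loading space is minimax over models with a bounded number of groups.

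\section{Discussion}\label{s4}

We have identified the minimax threshold for exact recovery of loading groups in the elliptical approximate factor model. The threshold is attained without moments and without knowledge of the number of groups.

Some questions remain. The exact constant is proved when the smallest group size diverges; for groups of bounded size and known $K_0$, our bounds differ by a factor of $2$. The threshold is a worst case over $\Se$, and a particular $\Se$ that can be estimated may allow a smaller separation. Finally, the proofs use a known center and Gaussian vectors $g_t$ that are independent over time. They do not cover serial correlation in the $g_t$ or matrix-valued observations.

\appendix

\section{Auxiliary lemmas}\label{appA}

The vectors $x_t=y_t/\xi_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma=\Lambda\Lambda^\top+\Se$. The matrices in \eqref{Shat} are unchanged if $y_t$ is replaced by $x_t$, so we work with $x_t$.

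Let $d_1\ge\dots\ge d_N$ be the eigenvalues of $\Sigma$, let $D=\diag(d_1,\dots,d_m)$, and let $U$ hold the leading $m$ orthonormal eigenvectors. Put
\[
P=UU^\top,\qquad L=UD^{1/2},\qquad \Omega=\Sigma-LL^\top,\qquad \tau=\tr(\Omega)/N .
\]
Then $x_t=Lz_t+w_t$, where $z_t=D^{-1/2}U^\top x_t\sim\mathcal N(0,I_m)$ and $w_t=(I-P)x_t\sim\mathcal N(0,\Omega)$ are independent. Let $X$, $Z$ and $W$ have rows $x_t^\top$, $z_t^\top$ and $w_t^\top$. Define
\begin{gather*}
\omega_t=\frac{N\tau}{\|(I-\hat P)x_t\|^2},\qquad \omega_t^0=\frac{N\tau}{\|w_t\|^2},\qquad M=\diag(\omega_t),\qquad M_0=\diag(\omega_t^0),\\
\Gamma=(\gamma_1,\dots,\gamma_N)^\top=W^\top Z/T .
\end{gather*}
Lemmas~\ref{Lp}--\ref{Le} are stated under Assumptions~\ref{a1}--\ref{a4}, for large $N$.

\begin{lemma}\label{Lp}
\begin{enumerate}
\item[(a)] $vN\le d_m\le\tr\Sigma\le(\bar\lambda^2+1)N$, $\ c_2\le d_N\le d_{m+1}=\|\Omega\|\le c_1$, and $c_2/2\le\tau\le1$.
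\item[(b)] $\|B\|_F^2=O(N^{-1})$ and $c_2/(\bar\lambda N)\le\beta_*\le\kappa/\sqrt{vN}+\bar\lambda/(vN)$.
\item[(c)] $L=(\Lambda+B)H_0+R_0$, where $\|H_0^\top H_0-I_m\|=O(N^{-1})$ and $\|R_0\|=O(N^{-3/2})$. Moreover, $\max_i\Omega_{ii}\le1+O(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lw}
We have $\PP(\hat m=m)\to1$, $\|\hat P-P\|=O_p(T^{-1/2})$, and
\[
\|M_0-I\|+\|M-I\|+\|(M-M_0)Z\|_F=O_p(\eta).
\]
\end{lemma}

\begin{lemma}\label{Ln}
\begin{enumerate}
\item[(a)] For a deterministic nonempty set $J$, $\max_{i\in J}\|\gamma_i\|\le(1+O_p(\eta))\sqrt{2\log|J|/T}+O_p(T^{-1/2})$.
\item[(b)] The $\lceil s/4\rceil$-th largest of the $\|\gamma_i\|$ is at most $(1+O_p(\eta))r_s+O_p(T^{-1/2})$.
\item[(c)] If $\min_kn_k\ge s$, then $\max_kn_k^{-1}\sum_{i\in\G_k}\|\gamma_i\|^2=O_p(T^{-1}+r^2/s)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Le}
There are $m\times m$ matrices $H$ and $Q$ with $\|H^\top H-I_m\|+\|Q^\top Q-I_m\|=O_p(\eta)$ such that the following hold.
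\begin{enumerate}
\item[(a)] $\sqrt\tau\,\tl_i-H^\top\lambda_i=H^\top\beta_i+Q^\top\gamma_i+\varrho_i$, where $\max_i\|\varrho_i\|=O_p(\eta r+N^{-3/2})$.
\item[(b)] For a deterministic orthogonal projection $\Pi$ of rank $d\ge1$,
\[
\|\Pi(\sqrt\tau\,\tilde\Lambda-\Lambda H)\|_F^2=O_p(d/T+1/N).
\]
\item[(c)] $1-O_p(\eta)\le\sqrt\tau\,\hat\sigma\le1+O_p(\eta+r)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lc}
Let $\vartheta_1,\dots,\vartheta_{K_0}$ have pairwise distances at least $\Delta$, and put $\phi_i=\|p_i-\vartheta_k\|$ for $i\in\G_k$. Suppose that $\min_kn_k\ge s$ and that, for some $R\ge\rho$,
\begin{enumerate}
\item[(i)] $\max_i\phi_i\le R$ and $\Delta>2R+7h$;
\item[(ii)] more than half of the units in each group have $\phi_i\le h$;
\item[(iii)] at most $s/2$ units in total have $\phi_i>\rho+h$.
\end{enumerate}
Then the peeling algorithm with parameters $(s,h,\rho)$ returns $\G$.
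\end{lemma}

\section{Proof of the main results}\label{appB}

Throughout, $\phi_i=\|\sqrt\tau\,\tl_i-H^\top\lambda_i\|$.

\subsection{Proof of Proposition~\ref{p1}}

We have $T^{-1/2}=o(r)$, and $N^{-3/2}=o(\beta_*)$ by Lemma~\ref{Lp}(b). Lemmas~\ref{Le}(a) and~\ref{Ln}(a) therefore give
\[
\max_i\phi_i\le(1+o_p(1))(r+\beta_*).
\]

For the other bound, let $J=\{i:\|\beta_i\|^2>(N\log N)^{-1}\}$. This set is deterministic, and $|J|\le\|B\|_F^2N\log N=O(\log N)$. If $J$ is nonempty, Lemma~\ref{Ln}(a) gives $\max_{i\in J}\|\gamma_i\|=o_p(r)$. Hence, by Lemma~\ref{Lp}(b),
\[
\max_{i\in J}\phi_i\le(1+o_p(1))\frac{\kappa}{\sqrt{vN}}+o_p(r),\qquad
\max_{i\notin J}\phi_i\le(1+o_p(1))\,r+o_p(N^{-1/2}).
\]
Since $r+N^{-1/2}=O(\zeta^*)$, both right-hand sides are at most $(1+o_p(1))\zeta^*/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t1}}

Let $p_i=\sqrt\tau\,\tl_i$ and $\vartheta_k=H^\top\theta_k$. The smallest distance between the $\vartheta_k$ is $\Delta\ge(1-o_p(1))\zeta$.

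(a) With probability tending to one, $\Delta>4\max_i\phi_i$. Every distance within a group is then smaller than every distance between groups. While more than $K_0$ clusters remain, two of them lie in a common true group. Complete linkage therefore merges only within true groups, and it arrives at $\G$.

(b) Our procedure is equivalent to peeling the points $p_i$ with bandwidth $\bar h=\sqrt\tau\,h$ and radius $\bar\rho=\sqrt\tau\,\hat\sigma r_s$. Here $\bar h\le h$ and $\bar h/b_s\to\infty$. Put $R=(1+\varepsilon/4)\psi$. We show that each condition of Lemma~\ref{Lc} holds with probability tending to one.

By Lemma~\ref{Le}(c) and $r_s\le r$,
\begin{equation}\label{rho}
r_s-O_p(b_s)\le\bar\rho\le r_s\{1+O_p(\eta+r)\}\le r\{1+O_p(\eta+r_s)\}.
\end{equation}
As $r_s\to0$ and $r\le\psi$, we obtain $\bar\rho\le R$. Condition (i) follows from Proposition~\ref{p1} and
\[
\Delta\ge(1-o_p(1))\{(2+\varepsilon)\psi+8h\}>2R+7\bar h .
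\]

For (ii), note that $N^{-3/2}\le(sN)^{-1/2}$, so $\max_i\|\varrho_i\|=O_p(b_s)$. Lemmas~\ref{Le}(a), \ref{Ln}(c) and~\ref{Lp}(b) give
\[
\max_k\frac1{n_k}\sum_{i\in\G_k}\phi_i^2=O_p\Big(\frac{\|B\|_F^2}{s}+\frac1T+\frac{r^2}{s}+b_s^2\Big)=O_p(b_s^2)=o_p(\bar h^2).
\]
Thus the proportion of units with $\phi_i>\bar h$ is $o_p(1)$ in all groups simultaneously.

For (iii), Lemma~\ref{Ln}(b) and \eqref{rho} show that, apart from fewer than $s/4$ units,
\[
\|Q^\top\gamma_i\|+\|\varrho_i\|\le r_s+O_p(b_s)\le\bar\rho+\bar h/2 .
\]
When $\|H\|\le2$, a unit that satisfies this inequality can have $\phi_i>\bar\rho+\bar h$ only if $\|\beta_i\|>\bar h/4$. Since $N^{-1}\le sb_s^2$, the number of such units is at most
\[
16\|B\|_F^2/\bar h^2=O(sb_s^2/\bar h^2)=o(s).
\]
This proves (iii), and Lemma~\ref{Lc} completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}\label{B3}

\subsubsection{Proof of Theorem~\ref{t2}(a)}

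Since $s\to\infty$ and $\eta\to0$, we have $b_s=o(r+N^{-1/2})$. The bandwidth \eqref{hdef} therefore satisfies $h/b_s\to\infty$ and $h=o(\zeta^*)$. For large $N$,
\[
(1+\varepsilon)\zeta^*\ge(2+\varepsilon)\psi+\varepsilon\zeta^*/2\ge(2+\varepsilon)\psi+8h .
\]
Theorem~\ref{t1}(b) thus applies to every sequence of models in the class. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{t2}(b)}

We take $\xi_t=1$ and use the following loadings. Let $n=\lfloor N/m\rfloor$ and $\alpha=\sqrt{vN/n}$, so that $\alpha\le\bar\lambda/2$ for large $N$. Split the units into blocks $I_1,\dots,I_m$ with $|I_1|=n$ and $|I_k|\ge n$. Split $I_1$ further into $I'$, $I''$ and $J$, with $|I'|=|I''|=\lfloor n/3\rfloor$. For $0<\zeta\le\bar\lambda/2$, set
\begin{equation}\label{design}
\lambda_i=(\alpha+\zeta a_i)e_1\quad(i\in I_1),\qquad \lambda_i=\bar\lambda e_k\quad(i\in I_k,\ k\ge2),
\end{equation}
where $a_i=0$ on $I'$, $a_i=1$ on $I''$, and $a_i\in\{0,1\}$ is free on $J$.

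The matrix $\Lambda^\top\Lambda$ is diagonal with entries at least $n\alpha^2=vN$, so Assumption~\ref{a2} holds. There are $m+1$ groups, each of size at least $N/(4m)$ for large $N$, and their separation is $\zeta$. The partition determines $(a_i)_{i\in J}$. Take $\zeta=(1-\varepsilon)\zeta^*$. By passing to subsequences, we may treat the two branches of $\zeta^*$ separately.

\medskip\noindent\emph{Case 1: $\zeta\le2(1-\varepsilon)r$.} Let $\Se=I$, and give the $a_i$, $i\in J$, independent uniform priors. Reveal the factors to the estimator, and let $F_1\in\mathbb R^T$ be the first factor series. Given the factors, the series of the units $i\in J$ are independent, with laws $\mathcal N((\alpha+\zeta a_i)F_1,I_T)$. The other series carry no information on these labels.

The posterior is a product measure, so the Bayes rule for exact recovery decides each $a_i$ separately. Its probability of success is
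\[
\E\big[\Phi(\zeta\|F_1\|/2)^{|J|}\big],
\]
where $\Phi$ is the standard normal distribution function. With probability tending to one, $\|F_1\|^2\le(1+\varepsilon)T$, and then $\zeta^2\|F_1\|^2/4\le2(1-\varepsilon)\log N$. On this event the Gaussian tail lower bound gives, for some $c>0$,
\[
|J|\{1-\Phi(\zeta\|F_1\|/2)\}\ge cN^\varepsilon/\sqrt{\log N}\to\infty .
\]
The Bayes success probability therefore tends to zero, and so does the minimax one.

\medskip\noindent\emph{Case 2: $\zeta=2(1-\varepsilon)\kappa/\sqrt{vN}$.} Fix $j\in J$. Let $\Lambda$ have $a_i=0$ for all $i\in J$, and let $\Lambda'$ differ from it only by $a_j=1$. Let $\ell$ be the first column of $\Lambda$, and put
\[
\ell_-=\ell-\alpha e_j,\qquad u=\ell_-/\|\ell_-\|,\qquad \kappa_N=\zeta\|\ell_-\|/2,\qquad \pi_N=2\alpha\zeta+\zeta^2 .
\]
Then $u_j=0$, $\max_iu_i^2=O(N^{-1})$ and $\|\ell_-\|^2/(vN)\to1$. Hence $\kappa_N\to(1-\varepsilon)\kappa$ and $\pi_N\to0$. Moreover,
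\begin{equation}\label{diff}
\Lambda'\Lambda'^\top-\Lambda\Lambda^\top=2\kappa_N(e_ju^\top+ue_j^\top)+\pi_Ne_je_j^\top .
\end{equation}

Let $\bar c=(c_1+c_2)/2$, and let $\sigma_*=\min\{1,\bar c\}$, which is the maximizer in \eqref{zstar}. Define $\Se$ and $\Se'$ on the span of the orthonormal pair $(e_j,u)$ by
\[
\begin{pmatrix}\sigma_*&\kappa_N\\ \kappa_N&2\bar c-\sigma_*\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\sigma_*-\pi_N&-\kappa_N\\ -\kappa_N&2\bar c-\sigma_*\end{pmatrix},
\]
respectively. On the orthogonal complement, let both equal $c_0I$.

We check Assumption~\ref{a3}. The $j$-th diagonal entries are at most $1$. For $i\ne j$, both matrices have the diagonal entry $c_0(1-u_i^2)+(2\bar c-\sigma_*)u_i^2$. By continuity, some $c_0=1+O(N^{-1})$ makes the largest of these entries equal to $1$, and $c_0\in[c_2,c_1]$ for large $N$. The eigenvalues of both $2\times2$ blocks converge to
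\[
\bar c\pm\{(\bar c-\sigma_*)^2+(1-\varepsilon)^2\kappa^2\}^{1/2}.
\]
These limits lie strictly inside $(c_2,c_1)$, because $(\bar c-\sigma_*)^2+\kappa^2=(c_1-c_2)^2/4$. Both models thus belong to the class for large $N$.

By \eqref{diff}, $\Lambda\Lambda^\top+\Se=\Lambda'\Lambda'^\top+\Se'$. The data have the same law under the two models, while the partitions differ. Every estimator therefore succeeds with probability at most $1/2$ under one of them. \hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

(a) Apply Lemma~\ref{Le}(b) to the rank-one projection onto the indicator vector of $\G_k$. The left-hand side equals $n_k\|\sqrt\tau\,\hat\theta_k^*-H^\top\theta_k\|^2$, which gives the first bound.

Next let $\Pi$ project onto the span of all $K_0$ indicator vectors, so that $\Pi\tilde\Lambda=\hat\Lambda^*$ and $\Pi\Lambda=\Lambda$. Since $\hat\Lambda^*$ has rank at most $m$,
\[
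\|P_{\hat\Lambda^*}-P_\Lambda\|_F^2\le2\|(I-P_{\hat\Lambda^*})P_\Lambda\|_F^2
\le\frac{2\|\sqrt\tau\,\hat\Lambda^*-\Lambda H\|_F^2}{\mu_m(H^\top\Lambda^\top\Lambda H)}
=O_p\Big(\frac{K_0}{NT}+\frac1{N^2}\Big).
\]
Finally, $\hat\Lambda=\hat\Lambda^*$ on the event $\hat\G=\G$.

(b) Use \eqref{design} with $a_i=0$ on $J$. Let $\Lambda$ have $\zeta=\bar\lambda/4$, and let $\Lambda'$ have $\zeta=\bar\lambda/4+t_0$, where $t_0\to0$. Only their first columns $\ell$ and $\ell'$ differ, and these are orthogonal to the other columns. The sine of the angle between them is
\[
\frac{\alpha t_0\sqrt{|I''|(n-|I''|)}}{\|\ell\|\,\|\ell'\|}.
\]
Hence $\|P_\Lambda-P_{\Lambda'}\|_F\ge c't_0$ for some constant $c'>0$. In the first model, let $\Se=I$.

If $T\le N$, take $t_0=(NT)^{-1/2}$ and $\Se'=I$. Even with the factors revealed, the Kullback--Leibler divergence is $T|I''|t_0^2/2\le1/6$. By Pinsker's inequality, the total variation distance is below $1/2$.

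If $T>N$, take $t_0=\min\{1-c_2,c_1-1\}/(2\bar\lambda N)$ and $\Se'=I+\ell\ell^\top-\ell'\ell'^\top$. Then $\|\Se'-I\|\le2\bar\lambda Nt_0$. The diagonal of $\Se'$ equals $1$ off $I''$ and is smaller on $I''$. So Assumption~\ref{a3} holds, and the two laws coincide.

In both cases $t_0^2$ has the order $(NT)^{-1}+N^{-2}$. Any test between the two models errs with probability at least $1/4$ under one of them. Therefore any estimator has error at least $c't_0/2$ with probability at least $1/4$ under one of them. \hfill$\square$

\section{Additional proofs}\label{appC}

We use two standard Gaussian bounds. For $g\sim\mathcal N(0,\Psi)$ and $u>0$, Lemma 1 of \citet{LM00} gives
\begin{equation}\label{LM}
\begin{aligned}
\PP\Big(\big|\|g\|^2-\tr\Psi\big|>2\sqrt{u\tr\Psi^2}+2u\|\Psi\|\Big)&\le2e^{-u},\\
\PP\Big(\|g\|>\sqrt{\tr\Psi}+\sqrt{2u\|\Psi\|}\Big)&\le e^{-u}.
\end{aligned}
\end{equation}
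Also, the expected spectral norm of a $T\times N$ standard Gaussian matrix is at most $\sqrt T+\sqrt N$ \citep{DS01}. Together with Lemma~\ref{Lp}(a), Assumption~\ref{a4} and union bounds, these facts give
\begin{equation}\label{gauss}
\begin{gathered}
\|Z^\top Z/T-I_m\|=O_p(T^{-1/2}),\qquad \max_t\|z_t\|=O_p(\sqrt{\log T}),\\
\|W\|=O_p(\sqrt N+\sqrt T),\qquad \max_t\Big|\frac{\|w_t\|^2}{N\tau}-1\Big|=O_p\Big(\sqrt{\frac{\log T}{N}}\Big),\\
\max_i\|We_i\|^2=O_p(T),\qquad \max_i\big|\|Xe_i\|^2/T-\Sigma_{ii}\big|=O_p(r).
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{Lp}}

(a) The eigenvalue bounds follow from Weyl's inequalities. They give $\tr\Omega\ge c_2(N-m)$. Also $\tr D\ge\tr(\Lambda\Lambda^\top)$, so $\tr\Omega\le\tr\Se\le N$.

(b) We have $\|\Lambda(\Lambda^\top\Lambda)^{-1}\|=\mu_m(\Lambda^\top\Lambda)^{-1/2}$, which lies between $(\bar\lambda^2N)^{-1/2}$ and $(vN)^{-1/2}$. Hence
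\[
\|B\|_F^2\le\frac{mc_1^2}{vN},\qquad \beta_*\ge\frac{\|B\|_F}{\sqrt N}\ge\frac{c_2}{\bar\lambda N}.
\]
For the upper bound on $\beta_*$ we use the argument of \citet{BD00}. The matrix $(c_1I-\Se)(\Se-c_2I)$ is positive semidefinite, so its diagonal is nonnegative. This gives
\[
\|\Se e_i-\sigma_{ii}e_i\|^2=(\Se^2)_{ii}-\sigma_{ii}^2\le(c_1-\sigma_{ii})(\sigma_{ii}-c_2)\le\kappa^2 .
\]
The bound now follows from
\[
\beta_i=(\Lambda^\top\Lambda)^{-1}\Lambda^\top(\Se e_i-\sigma_{ii}e_i)+\sigma_{ii}(\Lambda^\top\Lambda)^{-1}\lambda_i .
\]

(c) Let $H_0=\Lambda^\top UD^{-1/2}$. Then $H_0^\top H_0=I_m-D^{-1/2}U^\top\Se UD^{-1/2}$, which is within $O(N^{-1})$ of $I_m$. Moreover,
\[
L=\Sigma UD^{-1/2}=\Lambda H_0+\Se UD^{-1/2}.
\]
Multiplying by $I-P_\Lambda$ on the left and by $D^{-1}$ on the right gives
\[
(I-P_\Lambda)UD^{-1/2}=(I-P_\Lambda)\Se UD^{-3/2}.
\]
Since $\Se P_\Lambda UD^{-1/2}=BH_0$, the decomposition holds with $R_0=\Se(I-P_\Lambda)\Se UD^{-3/2}$, whose norm is $O(N^{-3/2})$. Finally, uniformly in $i$,
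\[
\Omega_{ii}=\sigma_{ii}+\|\lambda_i\|^2-\|L^\top e_i\|^2=\sigma_{ii}+O(N^{-1/2}).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{Lw}}

Let $V=\E\hat V$. By sign symmetry, $V$ is diagonal in the eigenbasis of $\Sigma$. Its entries there are
\[
k_j=\E\Big[d_j\chi_j^2\Big/\sum_ld_l\chi_l^2\Big],
\]
where the $\chi_l$ are i.i.d.\ standard normal. For $j\le m$, the Cauchy--Schwarz inequality gives
\[
k_j\ge\frac{d_j(\E|\chi_j|)^2}{\tr\Sigma}\ge\frac{2v}{\pi(\bar\lambda^2+1)}.
\]
For $j>m$, we have $k_j\le(c_1/c_2)\,\E[\chi_j^2/\sum_l\chi_l^2]=c_1/(c_2N)$. The summands of $\hat V$ are i.i.d.\ with unit Frobenius norm, so $\E\|\hat V-V\|_F^2\le T^{-1}$. Weyl's inequality now gives $\PP(\hat m=m)\to1$. The eigengap of $V$ is bounded away from zero, so the Davis--Kahan theorem \citep{DK70} gives $\|\hat P-P\|=O_p(T^{-1/2})$.

Put $C=(I-\hat P)L=(P-\hat P)L$, so that $\|C\|=O_p(\sqrt{N/T})$. Since $Pw_t=0$,
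\[
q_t:=\|(I-\hat P)x_t\|^2-\|w_t\|^2=\|Cz_t\|^2+2z_t^\top C^\top w_t-\|(\hat P-P)w_t\|^2 .
\]
By \eqref{gauss}, the first and third terms are $O_p(N\log T/T)$ uniformly in $t$. For the middle term,
\[
\sum_t(z_t^\top C^\top w_t)^2\le m\max_t\|z_t\|^2\,\|W\|^2\|C\|^2=O_p(N^2\log T/\delta^2).
\]
Hence $(\sum_tq_t^2)^{1/2}=O_p(N\log T/\delta)=o_p(N)$.

With probability tending to one, all $\|w_t\|^2$ and $\|w_t\|^2+q_t$ are at least $N\tau/2$. Then $|\omega_t-\omega_t^0|\le4|q_t|/(N\tau)$, and so $\|M-M_0\|_F=O_p(\log T/\delta)$. Multiplying by $\max_t\|z_t\|$ gives $\|(M-M_0)Z\|_F=O_p(\eta)$. The bound on $M_0-I$ follows from \eqref{gauss}, and the bound on $M-I$ follows from the triangle inequality. \hfill$\square$

\subsection{Proof of Lemma~\ref{Ln}}

Condition on $Z$. Then $\gamma_i\sim\mathcal N(0,\Omega_{ii}Z^\top Z/T^2)$. Put $\nu^2=\max_i\Omega_{ii}\,\|Z^\top Z/T\|$, so that $\nu\le1+O_p(\eta)$. By \eqref{LM}, for all $a\ge1$ and $u>0$,
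\[
\PP\Big(\|\gamma_i\|>\nu T^{-1/2}\big(\sqrt m+\sqrt{2\log a}+\sqrt{2u}\big)\,\Big|\,Z\Big)\le e^{-u}/a .
\]
Part (a) follows from a union bound with $a=|J|$.

For (b), take $a=N/s$. The expected number of exceedances is at most $se^{-u}$. By Markov's inequality, there are fewer than $s/4$ of them with probability at least $1-4e^{-u}$.

For (c), the stacked vector $(\gamma_i)_{i\in\G_k}$ has dimension $mn_k$. Its conditional covariance is the Kronecker product of a principal submatrix of $\Omega$ and $Z^\top Z/T^2$, and has norm at most $c_1\|Z^\top Z\|/T^2$. Apply \eqref{LM} with $u=2\log N$, and take a union bound over the $K_0\le N$ groups. With probability at least $1-N^{-1}$, for all $k$,
\[
\sum_{i\in\G_k}\|\gamma_i\|^2\le\frac{c_1\|Z^\top Z\|}{T^2}\,(2mn_k+8\log N).
\]
Dividing by $n_k\ge s$ proves (c). \hfill$\square$

\subsection{Proof of Lemma~\ref{Le}}

Let $S=\tau\hat S=X^\top MX/T$ and $\bar D=\tau\tilde D$, so that $S\tilde U=\tilde U\bar D$. Since $X=ZL^\top+W$,
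\begin{equation}\label{Sdec}
S=LS_zL^\top+LG^\top+GL^\top+S_w,
\end{equation}
where $S_z=Z^\top MZ/T$, $G=W^\top MZ/T$ and $S_w=W^\top MW/T$. Also put $\Gamma_0=W^\top M_0Z/T$. The matrix $M_0$ is a function of $W$ alone, so $\Gamma_0$ is a centered Gaussian matrix given $W$.

\medskip\noindent\emph{Step 1: preliminary bounds.} Lemma~\ref{Lw} and \eqref{gauss} give $\|S_z-I_m\|=O_p(\eta)$ and $\|S_w\|=O_p(1+N/T)$. They also give
\[
\E(\|\Gamma_0\|_F^2\mid W)=\frac m{T^2}\sum_t(\omega_t^0)^2\|w_t\|^2=O_p\Big(\frac NT\Big),\qquad
\|G-\Gamma_0\|=O_p\Big(\frac{(\sqrt N+\sqrt T)\eta}{T}\Big).
\]
Thus $\|G\|=O_p(\sqrt{N/T})$, and \eqref{Sdec} yields $\|S-LL^\top\|=O_p(N\eta)$. In particular, $\mu_m(\bar D)\ge vN/2$ with probability tending to one. The matrix $Q=L^\top\tilde U\bar D^{-1/2}$ satisfies
\[
Q^\top Q=I_m+\bar D^{-1/2}\tilde U^\top(LL^\top-S)\tilde U\bar D^{-1/2}=I_m+O_p(\eta).
\]
Next, $(I-P)L=0$ and $W=W(I-P)$. Applying $I-P$ to $S\tilde U=\tilde U\bar D$ therefore gives
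\[
(I-P)\tilde U\bar D=GL^\top\tilde U+S_w(I-P)\tilde U .
\]
As $\|S_w\|=o_p(N)$, it follows that
\begin{equation}\label{sin}
\|(I-P)\tilde U\|\le\frac{\|G\|\,\|L\|}{\mu_m(\bar D)-\|S_w\|}=O_p(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: an exact decomposition.} We have $\sqrt\tau\,\tilde\Lambda=S\tilde U\bar D^{-1/2}$. Define
\[
H_1=S_zQ+G^\top\tilde U\bar D^{-1/2},\qquad H=H_0H_1,\qquad
\Xi=(M-M_0)ZQ+MW(I-P)\tilde U\bar D^{-1/2}.
\]
Substituting \eqref{Sdec} and Lemma~\ref{Lp}(c) gives
\begin{equation}\label{exact}
\sqrt\tau\,\tilde\Lambda-\Lambda H=BH+\Gamma_0Q+W^\top\Xi/T+R_0H_1 .
\end{equation}
Step 1 gives $\|H_1-Q\|=O_p(\eta)$, and hence $\|H^\top H-I_m\|=O_p(\eta)$. By Lemma~\ref{Lw} and \eqref{sin},
\[
\|\Xi\|=O_p(\eta)+O_p\Big(\frac{\sqrt N+\sqrt T}{\sqrt{NT}}\Big)=O_p(\eta).
\]

\medskip\noindent\emph{Step 3: proof of (a).} Given $W$, the $i$-th row of $\Gamma_0-\Gamma$ is centered Gaussian with covariance
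\[
T^{-2}\sum_t(\omega_t^0-1)^2w_{it}^2\,I_m .
\]
This is $O_p(\eta^2/T)$ uniformly in $i$. By \eqref{LM} and a union bound, the largest row norm of $\Gamma_0-\Gamma$ is $O_p(\eta r)$. The rows of $W^\top\Xi/T$ have norm at most $\max_i\|We_i\|\,\|\Xi\|/T=O_p(\eta T^{-1/2})$. Finally, $\|R_0H_1\|=O_p(N^{-3/2})$. Part (a) now follows from \eqref{exact}.

\medskip\noindent\emph{Step 4: proof of (b).} We have $\E\|W\Pi\|_F^2=T\tr(\Pi\Omega)\le c_1dT$. Therefore
\[
\E(\|\Pi\Gamma_0\|_F^2\mid W)\le\frac{m\|M_0\|^2\|W\Pi\|_F^2}{T^2}=O_p\Big(\frac dT\Big),\qquad
\Big\|\frac{\Pi W^\top\Xi}{T}\Big\|_F^2=O_p\Big(\frac{d\eta^2}{T}\Big).
\]
The other two terms in \eqref{exact} have squared Frobenius norm $O_p(N^{-1})$. This proves (b).

\medskip\noindent\emph{Step 5: proof of (c).} By definition, $\tau\hat\sigma^2=\max_i(S_{ii}-\tau\|\tl_i\|^2)$. Lemma~\ref{Lw} and \eqref{gauss} give, uniformly in $i$,
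\[
S_{ii}=(1+O_p(\eta))\|Xe_i\|^2/T=\|\lambda_i\|^2+\sigma_{ii}+O_p(\eta+r).
\]
Part (a), Lemma~\ref{Ln}(a) and $\beta_*=O(\eta)$ give $\tau\|\tl_i\|^2=\|\lambda_i\|^2+O_p(\eta+r)$, again uniformly. This proves the upper bound.

For the lower bound, fix one index $i_0$ with $\sigma_{i_0i_0}=1$. For this index, both $\|Xe_{i_0}\|^2/T-\Sigma_{i_0i_0}$ and $\gamma_{i_0}$ are $O_p(T^{-1/2})$. The two expansions above then hold with error $O_p(\eta)$, so $\tau\hat\sigma^2\ge1-O_p(\eta)$. Taking square roots completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{Lc}}

Points of different groups are more than $7h$ apart. The count of a unit therefore involves only its own group. Call $i$ a \emph{core} unit if $\phi_i\le h$. We claim that each time Step 2 is reached, every group is in one of two states:
\begin{itemize}
\item \emph{untouched}: all its units are active, and it contains no seed;
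\item \emph{finished}: it contains exactly one seed $i^*$, this seed has $\phi_{i^*}\le3h$, and all its active units have $\phi_i>\rho+h$.
\end{itemize}
Initially all groups are untouched. By (iii), an active unit in a finished group has count at most $s/2$. By (ii), a core unit in an untouched group $\G_k$ has count greater than $n_k/2\ge s/2$. The algorithm thus leaves the loop exactly when all groups are finished. Until then, each new seed $i^*$ lies in an untouched group, say $\G_k$.

Since $i^*$ has the largest count, that count exceeds $n_k/2$. By (ii), some core unit of $\G_k$ is then within $2h$ of $p_{i^*}$, so $\phi_{i^*}\le3h$. Step 3 therefore deactivates every $i\in\G_k$ with $\phi_i\le\rho+h$. It deactivates no unit of another group, because such a unit is at distance at least
\[
\Delta-R-3h>R+4h\ge\rho+4h
\]
from $p_{i^*}$. So $\G_k$ becomes finished and the other groups are unaffected. This proves the claim.

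At the end there is exactly one seed in each group. Every unit is within $R+3h$ of the seed of its own group, and farther than $R+4h$ from all other seeds. Step 4 therefore returns $\G$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{Bai03} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Ng(2002)]{BN02} Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

\bibitem[Bhatia and Davis(2000)]{BD00} Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{Amer. Math. Monthly} 107, 353--357.

\bibitem[Bunea et al.(2020)]{BGLRV20} Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48, 111--137.

\bibitem[Chamberlain and Rothschild(1983)]{CR83} Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

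\bibitem[Charikar et al.(2001)]{CKMN01} Charikar, M., Khuller, S., Mount, D. M. and Narasimhan, G. (2001). Algorithms for facility location problems with outliers. \emph{Proc. 12th ACM--SIAM Symposium on Discrete Algorithms}, 642--651.

\bibitem[Chen et al.(2026)]{CHJX26} Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

\bibitem[Chen and Yang(2021)]{CY21} Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 4223--4238.

\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

\bibitem[Davis and Kahan(1970)]{DK70} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.

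\bibitem[Ding and Zheng(2024)]{DZ24} Ding, Y. and Zheng, X. (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\varepsilon$th moment. arXiv:2406.18347.

\bibitem[Fan et al.(2018)]{FLW18} Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} 46, 1383--1414.

\bibitem[He et al.(2022)]{HKYZ22} He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. \emph{J. Bus. Econom. Statist.} 40, 302--312.

\bibitem[He et al.(2024a)]{HMWW24} He, Y., Ma, X., Wang, X. and Wang, Y. (2024a). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

\bibitem[He et al.(2024b)]{HLPW24} He, Y., Liu, D., Pan, G. and Wang, Y. (2024b). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

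\bibitem[Laurent and Massart(2000)]{LM00} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

\bibitem[Marden(1999)]{Marden99} Marden, J. I. (1999). Some robust estimates of principal components. \emph{Statist. Probab. Lett.} 43, 349--359.

\bibitem[Ndaoud(2022)]{Ndaoud22} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2096--2126.

\bibitem[Tsai and Tsay(2010)]{TT10} Tsai, H. and Tsay, R. S. (2010). Constrained factor models. \emph{J. Amer. Statist. Assoc.} 105, 1593--1605.

\bibitem[Tu and Wang(2023)]{TW23} Tu and Wang (2023). Work on latent groups of factor loadings, cited as described in He et al. (2024a, 2024b).

\end{thebibliography}

\end{document}
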